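# The probability limit of the Bernstein sieve MLE of parameters in marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $m$-variate model with parametric marginals and an unknown copula. The sieve MLE (SMLE) of Medovikov, Panchenko and Prokhorov replaces the copula by a Bernstein–Kantorovich polynomial of order $J$. Its theory assumes that the fitted sieve converges at a suitable rate. We drop this assumption and ask what the estimator converges to. The limit of the profile log-likelihood is an explicit geometric term minus a Kullback–Leibler distance. Among orders with $J\to\infty$ and $J=o(N^2)$, the SMLE is consistent for all regular marginals and all copula densities if and only if the number of weights, $J^m$, is $o(N^2)$. A singular component can destroy consistency however slowly $J$ grows. This happens for the Marshall–Olkin bivariate exponential distribution. At the upper Fréchet bound, two exponential means are estimated in the limit at about $0.886$ times their true values. Even for smooth positive copula densities, no order sequence in the consistent range guarantees any rate of convergence.

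## 1 Introduction

Let $Y=(Y_1,\dots,Y_m)$, $m\ge2$, have marginal cdf's $F_j(\cdot;\beta_o)$ from known parametric families, and let its copula be unrestricted. We wish to estimate $\beta_o$ from $N$ independent observations. The quasi-MLE (QMLE), which treats the coordinates as independent, is consistent under every copula but ignores the information in the dependence.

Medovikov, Panchenko and Prokhorov (2024), hereafter MPP, recover this information by maximizing the likelihood jointly over $\beta$ and a Bernstein–Kantorovich copula of order $J=J_N$. They establish semiparametric efficiency under a high-level assumption that includes a convergence rate for the fitted sieve. They remark that, subject to this assumption, any order with $J\to\infty$ and $J/N\to0$ will do. They also use the Fréchet bounds to explain where the efficiency gains come from.

This leaves open a prior question: what does the SMLE converge to? Bernstein copulas approximate every copula and reproduce the marginals exactly, so one might expect the answer to be $\beta_o$.

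A short calculation suggests otherwise. Suppose $m=2$ and the data lie on the diagonal. The Bernstein copula with diagonal weights has density about $\sqrt{J/(4\pi u(1-u))}$ at $(u,u)$. The factor $\sqrt J$ is common to all parameter values. The remaining factor adds $-\frac12\ln F(1-F)$ to the log-likelihood, and the gradient of this term need not have mean zero. The likelihood therefore rewards values of $\beta$ that move the data towards the edges of the cube, where the basis functions are narrowest.

We compute this reward in general. Theorem 1 gives the limit of the profile log-likelihood for every copula with tangent planes, including all copula densities, Fréchet mixtures and Marshall–Olkin copulas. Theorems 2 and 3 deduce necessary and sufficient conditions for consistency. Theorems 4 and 5 treat the exponential marginals of MPP's simulations.

Earlier work on Bernstein estimators mostly concerns the copula or density itself. Sancetta and Satchell (2004) find variance of order $J^{m/2}/N$ for the smoothed histogram, which suggests our threshold. Segers, Sibuya and Tsukahara (2017) show that the copula cdf can be estimated even with $J=N$, and Schärer and Trutschnig (2026) treat conditional distributions. Dou, Kuriki, Lin and Richards (2016) maximize the likelihood at a fixed order with marginals estimated beforehand. Dou, Kuriki and Lin (2013) study the diagonal Bernstein copula at scale $J^{-1/2}$. The idea that $J$ beta densities act like $\sqrt J$ components is used by Kruijer and van der Vaart (2008). In these works the marginals do not compete for resolution in a joint likelihood.

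General sieve theory gives sufficient growth conditions (Geman and Hwang, 1982), and the standard entropy bounds for narrow mixtures carry logarithmic factors (Ghosal and van der Vaart, 2007). We avoid these by building an explicit dual solution in the sense of Lindsay (1983). The failure at high orders is an incidental parameter effect of the kind found by Neyman and Scott (1948). The failure under singular copulas is different, since it persists when $J$ grows arbitrarily slowly. We know of no earlier derivation of the limit criterion in either case.

Section 2 states the general results, Section 3 applies them to exponential marginals, and Section 4 concludes. The proofs are in the appendices.

## 2 The Sieve MLE and Its Limit

Replacing $Y_j$ by $F_j(Y_j;\beta_o)$ changes the log-likelihood by a term free of $\beta$, so we work on that scale. The observations are $U_1,\dots,U_N\in(0,1)^m$, a generic one is $U=(U^{(1)},\dots,U^{(m)})$, and their law $P$ is the true copula. From now on $F_j(u_j;\beta)$ and $f_j(u_j;\beta)$ are the model cdf and pdf of $U^{(j)}$. In particular $f_j(\cdot;\beta_o)=1$.

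### 2.1 Resolution of the Bernstein–Kantorovich Sieve

For $v\in\{0,\dots,J-1\}^m$ let
$$
k_v(u;\beta)=\prod_{j=1}^m J\,\pi_{v_j}\big(F_j(u_j;\beta)\big)f_j(u_j;\beta),\qquad \pi_l(x)=\binom{J-1}{l}x^l(1-x)^{J-1-l}.
$$
Let $\Omega_J$ be the set of nonnegative arrays $(\omega_v)$ in which every slice $\{v:v_j=l\}$ sums to $1/J$. Put $h_\omega=\sum_v\omega_vk_v$. The SMLE $\hat\beta$ is any measurable maximizer over $B$ of
$$
L_N(\beta)=\max_{\omega\in\Omega_J}\frac1N\sum_{i=1}^N\ln h_\omega(U_i;\beta). \tag{1}
$$

Near a point $u$, the basis functions are approximately normal densities with standard deviations $1/(\sqrt J\kappa_j)$, where
$$
\kappa_j(u_j;\beta)=\frac{f_j(u_j;\beta)}{\sqrt{F_j(u_j;\beta)\,(1-F_j(u_j;\beta))}},\qquad \kappa=\operatorname{diag}(\kappa_1,\dots,\kappa_m). \tag{2}
$$
Thus $\beta$ acts as a bandwidth parameter as well as a parameter of the marginals.

### 2.2 Asymptotic Properties

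**Assumptions**

**A1** (marginals) $B\subset\mathbb R^p$ is compact and convex, $\beta_o\in\operatorname{int}B$, and no other $\beta$ gives the true marginals. Each $f_j$ is positive and continuous on $(0,1)\times B$. The functions $\ln f_j$, $\ln F_j$ and $\ln(1-F_j)$ are continuously differentiable in $\beta$. Their gradients are bounded, uniformly in $\beta$, by a square-integrable function of $u_j$.

**A2** (tangent planes) For $P$-almost every $u$ there are a subspace $T=T(u)$ of dimension $d=d(u)\in\{1,\dots,m\}$ and a number $r=r(u)\in(0,\infty)$ such that
$$
\lim_{s\downarrow0}s^{-d}\int g\Big(\frac{x-u}{s}\Big)P(dx)=r\int_Tg
$$
for every continuous $g$ with compact support.

**A3** (order) $J\to\infty$ and $J=o(N^2)$. For each $d$ with $\Pr(d(U)=d)>0$, the ratio $J^d/N^2$ tends either to zero or to infinity.

Exponential, Gaussian and Student-t marginals satisfy A1. Every absolutely continuous copula satisfies A2, with $T=\mathbb R^m$ and $r$ equal to its density. So does every copula that is a finite mixture of mutually singular laws, each with a density on a $C^1$ submanifold. Both facts follow from the Lebesgue–Besicovitch differentiation theorem (Mattila, 1995, Ch. 2). We require neither smoothness, boundedness nor finite entropy of these densities.

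A $d$-dimensional component places about $NJ^{-d/2}$ observations under one basis function. We call $u$ *resolved* if $J^{d(u)}/N^2\to0$, and *isolated* otherwise. Put $T^*(u)=T(u)$ at resolved points and $T^*(u)=\{0\}$ at isolated points. Let the columns of $V=V(u)$ be an orthonormal basis of $T^*(u)$, and define
$$
b(u;\beta)=\ln\det\kappa-\tfrac12\ln\det(V'\kappa^2V),\qquad R(\beta)=E\big[b(U;\beta)-b(U;\beta_o)\big]. \tag{3}
$$
An empty determinant equals one. The function $b$ is the logarithm of the resolution of the sieve across $T^*$. It vanishes when $T^*=\mathbb R^m$.

The criterion that the SMLE is designed to minimize is
$$
D(\beta)=\inf\big\{\mathrm{KL}(P\,\|\,Q):Q\text{ has marginals }F_1(\cdot;\beta),\dots,F_m(\cdot;\beta)\big\}.
$$
It dominates each marginal Kullback–Leibler distance, so it vanishes only at $\beta_o$. The function $D$ is finite and lower semicontinuous by Lemma 1 below, and $R$ is continuous.

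**Theorem 1.** *Under A1–A3, for every nonempty compact $B'\subset B$,*
$$
\max_{\beta\in B'}L_N(\beta)-L_N(\beta_o)\ \xrightarrow{p}\ \max_{\beta\in B'}\{R(\beta)-D(\beta)\}.
$$
*Consequently, the distance from $\hat\beta$ to the set of maximizers of $R-D$ tends to zero in probability.*

For a copula density and $J^m=o(N^2)$ we have $R=0$. This gives one half of the next theorem. The other half includes the critical orders that A3 excludes.

**Theorem 2.** *Let $J\to\infty$ and $J=o(N^2)$. The SMLE is consistent for every marginal model satisfying A1 and every absolutely continuous copula if and only if $J^m=o(N^2)$.*

The sieve may thus have far more weights than there are observations. For $m=2$ the threshold is exactly MPP's condition $J/N\to0$. For $m\ge3$ it is strictly more restrictive.

To decide consistency under a given copula we differentiate $R$. Let $\Pi(u)$ be the orthogonal projection onto $\kappa(u;\beta_o)T^*(u)$, and put $g_j(x)=E[1-\Pi_{jj}(U)\mid U^{(j)}=x]\in[0,1]$. Differentiating (3) gives $\partial b/\partial\ln\kappa_j=1-\Pi_{jj}$ at $\beta_o$. The corresponding derivatives lie in $[0,1]$ at every $\beta$, so dominated convergence gives
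$$
\nabla R(\beta_o)=\sum_{j=1}^m\int_0^1g_j(x)\,\nabla_\beta\ln\kappa_j(x;\beta_o)\,dx. \tag{4}
$$
We say that $\hat\beta$ *stays away* from $\beta_o$ if it avoids some fixed neighbourhood of $\beta_o$ with probability tending to one.

**Theorem 3.** *Assume A2 and A3, and let the absolutely continuous part of $P$ have an almost everywhere positive density.*

*(a) If A1 holds and $\nabla R(\beta_o)\ne0$, then $\hat\beta$ stays away from $\beta_o$.*

*(b) The SMLE is consistent for every marginal model satisfying A1 if and only if $P$ has no singular part and $J^m=o(N^2)$.*

For example, $g_j$ is a positive constant when all points are isolated. The same holds for a proper mixture of independence and the upper Fréchet bound. The $j$-th term of (4) is then a positive multiple of
$$
-E\left[\frac{(1-2F_j)\,\nabla_\beta F_j}{F_j(1-F_j)}\right].
$$
For the scale parameter of a symmetric marginal, the two factors in the numerator have the same sign, so this term is negative. Part (a) therefore applies to a Student-t marginal with its own scale parameter, as in MPP's Value-at-Risk application.

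## 3 Exponential Marginals

Let the marginals be exponential with distinct mean parameters $\mu=(\mu_1,\dots,\mu_m)$ and true value $\mu_o$. Define $\rho_m$ as the solution of
$$
2m\rho=m+1+(m-1)S(\rho),\qquad S(\rho)=\sum_{n=1}^\infty\frac{\rho^2}{(n+\rho)^2}. \tag{5}
$$
The positive solution is unique and lies in $(0,1)$. Numerically, $\rho_2\approx0.886$ and $\rho_3\approx0.833$. Let $B\subset(0,\infty)^m$ be a compact box with $\mu_o$ and $\rho_m\mu_o$ in its interior.

**Theorem 4.** *Let $J\to\infty$ and $J=o(N^2)$.*

*(a) If the copula is the upper Fréchet bound, then $\hat\mu\xrightarrow{p}\rho_m\mu_o$.*

*(b) Let $m=2$ and $Y_j=\mu_{oj}\min(E_j,E_0)$, where $E_1,E_2,E_0$ are independent exponentials with rates $1-\alpha,1-\alpha,\alpha$, and $0<\alpha<1$. If $J/N\to0$, then $\hat\mu$ stays away from $\mu_o$.*

*(c) If the copula has an almost everywhere positive density and $J^m/N^2\to\infty$, then $\hat\mu$ stays away from $\mu_o$.*

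In part (a) every marginal quantile is underestimated in the limit, by about 11% for $m=2$ and 17% for $m=3$. Part (b) concerns the bivariate exponential distribution of Marshall and Olkin (1967), and covers every order with $J\to\infty$ and $J/N\to0$. Part (c) applies, for instance, to three independent exponentials with $J=\lceil N^{0.8}\rceil$. In all three cases the QMLE is the vector of sample means, which is unbiased and $\sqrt N$-consistent.

MPP assume a copula density that is smooth inside the cube. Such densities can approximate singular copulas, and they inherit the effect.

**Theorem 5.** *Let $J\to\infty$ and $J^m=o(N^2)$.*

*(a) For every positive sequence $\epsilon_N\to0$ there is a fixed copula density $c_o\ge1/2$, infinitely differentiable on $(0,1)^m$, under which*
$$
\limsup_{N\to\infty}\Pr\big(|\hat\mu-\mu_o|>\epsilon_N\big)=1.
$$

*(b) Any copula family with the upper Fréchet bound as a limit point contains a sequence of copulas, indexed by $N$, under which $\hat\mu\xrightarrow{p}\rho_m\mu_o$.*

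Part (a) does not contradict MPP's efficiency theorem. It shows that their high-level conditions cannot be deduced from their smoothness assumption for any of these order sequences. Part (b) shows that the SMLE is not uniformly consistent over the Gaussian, Clayton, Plackett or Frank family.

## 4 Concluding Remarks

The Bernstein SMLE asymptotically maximizes $R-D$. The extra term $R$ arises because the marginal parameters also set the width of the basis functions. It vanishes when the data fill the cube at scale $J^{-1/2}$. It is present when, at that scale, they lie on curves, surfaces or isolated points.

Some questions remain. When $J^m/N^2$ has a finite positive limit, we prove that consistency can fail but do not identify the limit criterion. We do not treat orders $J$ of size $N^2$ or larger, data-driven orders, or copulas without tangent planes. We also do not determine which orders give $\sqrt N$-efficiency under a particular smooth copula.

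## Appendix A: Proof of Theorem 1

The constant $C$ may change from line to line but does not depend on $N$. We write $\varphi$ for the standard normal density on $\mathbb R^m$, and $\varphi_\kappa(z)=\det\kappa\cdot\varphi(\kappa z)$. We repeatedly use the fact that $\ln^+X_N$ is uniformly integrable whenever $X_N\ge0$ has bounded mean.

### A.1 Two lemmas

Call a bounded function $w>0$ *admissible* at $\beta$ if the marginal densities of the measure $wP$ are at most $f_j(\cdot;\beta)$. For a positive function $a(u)=\sum_ja_j(u_j)$, with each $a_j$ continuous on $[0,1]$, put
$$
D_a(\beta)=E\ln a(U)+1-\sum_j\int a_j\,dF_j(\cdot;\beta).
$$

**Lemma 1.** *$D(\beta)=\inf_w\{-E\ln w(U)\}=\sup_aD_a(\beta)<\infty$, where the infimum is over admissible $w$.*

*Proof.* Suppose $Q$ has the required marginals and $\mathrm{KL}(P\|Q)<\infty$. Let $wP$ be its absolutely continuous part with respect to $P$. Then $\mathrm{KL}(P\|Q)=-E\ln w$, and the truncations of $w$ are admissible.

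Conversely, let $w$ be admissible. Its marginal deficits $\Delta_j=f_j-E[w\mid U^{(j)}]\ge0$ have a common integral $e$. Adding $e^{1-m}\prod_j\Delta_j(u_j)\,du$ to $wP$, or nothing if $e=0$, gives a law $Q\ge wP$ with the required marginals. We call this step *completion*. It gives $D\le-E\ln w$. The choice $w=\prod_j\min(f_j,1)$ shows that $D$ is finite.

For the second equality, write $\mathrm{KL}(P\|Q)=\sup_g\{E\ln g+1-\int g\,dQ\}$, where $g$ ranges over positive continuous functions on $[0,1]^m$. The laws $Q$ form a weakly compact convex set, so Sion's minimax theorem lets us interchange the infimum and supremum. Kantorovich duality (Kellerer, 1984) states that $\max_Q\int g\,dQ$ is the infimum of $\sum_j\int a_j\,dF_j$ over continuous additive $a\ge g$. For a given $a$ the best choice is $g=a$. ∎

By Scheffé's lemma, $F_j$ is jointly continuous on $[0,1]\times B$. By compactness so is $F_j^{-1}$. Each $D_a$ is therefore continuous. Let $x_v$ be the point with coordinates $F_j^{-1}(v_j/(J-1);\beta)$.

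**Lemma 2.** *(a) For each $s>0$ there is a continuous function $Z\ge1$ on $(0,1)^m$, with $E\ln Z(U)<\infty$, such that for all $J\ge3$, $v$, $\beta$ and $u$,*
$$
J^{-m/2}k_v(u;\beta)\le Z(u)\big(1+\sqrt J|u-x_v|\big)^{-s}.
$$
*(b) For fixed $u$ and $z_0$, uniformly in $v$, $\beta$ and $|z|\le z_0$,*
$$
J^{-m/2}k_v\big(u+z/\sqrt J;\beta\big)-\varphi_{\kappa(u;\beta)}\big(z-\sqrt J(x_v-u)\big)\to0.
$$

*Proof.* With $n=J-1$ we have
$$
\pi_l(x)\le C\,(nx(1-x))^{-1/2}\exp\{-n(x-l/n)^2/C\}.
$$
To see this, split the $n$ trials into two nearly equal groups. If the total is $l$, the frequency in one group deviates from $x$ by at least $|x-l/n|$. Apply Hoeffding's inequality to that group, and the bound $C(nx(1-x))^{-1/2}$ for binomial point probabilities to the other.

The function $G_j=\sup_\beta\{|\ln f_j|+|\ln F_j(1-F_j)|\}$ is continuous and square integrable on $(0,1)$. Let $G_j^*(u_j)$ be the supremum over $x\in[0,1]$ of its average between $u_j$ and $x$. This average is jointly continuous in $(u_j,x)$, so $G_j^*$ is continuous. It is square integrable by the Hardy–Littlewood maximal inequality. Jensen's inequality gives
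$$
|F_j(u_j;\beta)-F_j(x;\beta)|\ge|u_j-x|\,e^{-G_j^*(u_j)}.
$$
Part (a) follows with $Z=C\exp\{(s+1)\sum_jG_j^*\}$.

In part (b), suppose first that $\sqrt J|x_v-u|$ is bounded. The claim then follows from the de Moivre–Laplace local limit theorem and the joint continuity of $f_j$. If $\sqrt J|x_v-u|$ is large, both terms are uniformly small, the first by part (a). ∎

### A.2 The sample near one observation

Put $\psi(z)=(1+|z|)^{-m-1}$ and define
$$
p_N(u)=\int\psi\big(\sqrt J(x-u)\big)P(dx),\qquad M_N=\frac1N+p_N,\qquad \nu_N=\frac1{NM_N(U_1)}\sum_{i=1}^N\delta_{\sqrt J(U_i-U_1)}.
$$
Then $E[\int\psi\,d\nu_N\mid U_1]\le1$.

Condition on $U_1=u$, where $u$ satisfies A2. Balls of radius $s$ about $u$ have mass at most $C_us^d$. Summing over dyadic shells shows that the region $\sqrt J|x-u|>z_0\ge1$ contributes at most $C_uJ^{-d/2}/z_0$ to $p_N(u)$. Hence
$$
J^{d/2}p_N(u)\to r\int_T\psi,\qquad E\int_{|z|>z_0}\psi\,d\nu_N\le C_u/z_0. \tag{6}
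$$

Under A3, $Np_N(u)$ tends to infinity at resolved points and to zero at isolated points. Let $\nu_u$ be the multiple of Lebesgue measure on $T^*(u)$ for which $\int\psi\,d\nu_u=1$. At isolated points this means $\nu_u=\delta_0$.

For continuous $g$ with $|g|\le\psi$, the mean of $\int g\,d\nu_N$ tends to $\int g\,d\nu_u$. Its variance is at most $Np_N/(1+Np_N)^2\to0$. Therefore
$$
\psi\nu_N\to\psi\nu_u\quad\text{weakly, in probability.} \tag{7}
$$

Let $t(u;\beta)=\int\varphi_{\kappa(u;\beta)}\,d\nu_u$. Gaussian integration shows that $\ln t-b$ is bounded and free of $\beta$. Also $|b|\le C\sum_j|\ln\kappa_j|$. So $\ln t$ is continuous in $\beta$ with an integrable envelope, and obeys the uniform law of large numbers.

With $H_N=N^{-1}\sum_i\ln(J^{m/2}M_N(U_i))$, we shall prove
$$
\max_{B'}L_N-H_N\ \xrightarrow{p}\ \max_{\beta\in B'}\{E\ln t(U;\beta)-D(\beta)\}. \tag{8}
$$
Subtracting the case $B'=\{\beta_o\}$ gives the first claim of Theorem 1. For the second, compare $B$ with the complement of an open neighbourhood of the maximizers.

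The bounds (9)–(13) below use only A1, A2, $J\to\infty$ and $J=o(N^2)$. We will reuse them at the critical order.

### A.3 Upper bound

Fix $a$ as in Lemma 1. Let $\gamma(u)\in(0,1/2]$ take finitely many values and be locally constant at $P$-almost every point. Write $\gamma_i=\gamma(U_i)$. Take $Z$ from Lemma 2 with $s=(m+1)/\min\gamma$, and multiply it by $\max a/\min a$. Define
$$
K_v(u)=\frac{a(u)\,k_v(u;\beta)}{a(x_v)J^{m/2}Z(u)},\qquad
q_i(\beta)=Z(U_i)\max_v\Big\{K_v(U_i)^{\gamma_i}\,\frac1N\sum_{l=1}^NK_v(U_l)^{1-\gamma_l}\Big\}.
$$
For every $v$,
$$
\frac1N\sum_i\frac{Z(U_i)K_v(U_i)}{q_i}\le\sum_i\frac{K_v(U_i)^{1-\gamma_i}}{\sum_lK_v(U_l)^{1-\gamma_l}}=1.
$$
Multiplying by $\omega_va(x_v)$ and summing gives
$$
\frac1N\sum_i\frac{a(U_i)\,h_\omega(U_i;\beta)}{J^{m/2}q_i}\le\sum_v\omega_va(x_v).
$$
Because $a$ is additive, the right side is the same for all $\omega\in\Omega_J$. It is a Riemann sum that tends to $\sum_j\int a_j\,dF_j$ uniformly in $\beta$. Using $\ln x\le x-1$ we obtain, uniformly in $\beta$,
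$$
L_N(\beta)\le\frac1N\sum_i\ln\big(J^{m/2}q_i(\beta)\big)-D_a(\beta)+o_p(1). \tag{9}
$$

We next bound $q_1$. By Lemma 2(a), any power of $K_v(u)$ with exponent at least $\min\gamma$ is at most $\psi(\sqrt J(u-x_v))$. Since $\psi(z)\psi(z')\le\psi(z-z')$,
$$
\sup_\beta q_1(\beta)/M_N(U_1)\le Z(U_1)\int\psi\,d\nu_N. \tag{10}
$$
So $\ln^+$ of the left side is uniformly integrable.

For a sharper bound, define
$$
Q_\gamma(\kappa,\nu)=\sup_{z\in\mathbb R^m}\ \varphi_\kappa(z)^\gamma\int\varphi_\kappa(x-z)^{1-\gamma}\,\nu(dx).
$$
Given $U_1=u$, for almost every $u$ and uniformly in $\beta$,
$$
q_1(\beta)/M_N(u)\le Q_{\gamma(u)}\big(\kappa(u;\beta),\nu_N\big)+o_p(1). \tag{11}
$$
Indeed, observations with $\sqrt J|U_l-u|>z_0$ contribute at most $Z(u)\int_{|z|>z_0}\psi\,d\nu_N$, which is controlled by (6). The other observations have total $\nu_N$-mass $O_p(1)$, and eventually satisfy $\gamma_l=\gamma(u)$. For them, Lemma 2(b) and the continuity of $a$ and $Z$ give $Z(u)K_v(U_l)=\varphi_\kappa(\sqrt J(U_l-x_v))+o(1)$, uniformly in $v$ and $\beta$. Letting $z_0\to\infty$ proves (11).

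The functions $x\mapsto\varphi_\kappa(z)^\gamma\varphi_\kappa(x-z)^{1-\gamma}/\psi(x)$ are uniformly bounded and equicontinuous as $z$ ranges over $\mathbb R^m$ and $\beta$ over $B$. Hence $Q_\gamma$ is continuous under weak convergence of $\psi\nu$, uniformly in $\beta$. When $\nu=\nu_u$, both factors in its definition are largest at $z=0$, so
$$
Q_\gamma(\kappa,\nu_u)=(1-\gamma)^{-\dim T^*(u)/2}\,t(u;\beta)\le e^{m\gamma}\,t(u;\beta).
$$

Now take $\gamma$ constant. By (7) and (11),
$$
\sup_\beta\Big[\ln\frac{q_1(\beta)}{M_N(U_1)\,t(U_1;\beta)}-m\gamma\Big]^+
$$
tends to zero in probability. By (10) it does so in mean. By exchangeability, so does the average of the corresponding terms over $i$. Thus (9) gives, uniformly in $\beta$,
$$
L_N(\beta)\le H_N+E\ln t(U;\beta)-D_a(\beta)+m\gamma+o_p(1).
$$

The functions $E\ln t-D_a$ are continuous, and their infimum over $a$ is $E\ln t-D$. For $\varepsilon>0$, consider the open sets on which they lie below the right side of (8) plus $\varepsilon$. These sets cover $B'$. Taking a finite subcover and letting $\varepsilon,\gamma\downarrow0$ proves the upper bound in (8).

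### A.4 Lower bound

It suffices to treat one value of $\beta$. Fix an admissible $w$ with $E\ln w>-\infty$, a number $\varepsilon\in(0,1/2)$ and a measurable set $\mathcal I$. Let $\chi=1-\varepsilon$ on $\mathcal I$ and $\chi=\varepsilon$ elsewhere. We build weights that mostly follow the sample on $\mathcal I$ and the population off it.

*Step 1: meeting the marginal constraints.* Split $\{0,\dots,J-1\}$ into $n_N=o(N)$ runs of consecutive integers, of maximal length $o(\sqrt J)$. Runs of length $\lceil J^{3/4}N^{-1/2}\rceil$ will do, with the last one possibly shorter.

Give the point $x$ the index vector $(\lfloor JF_j(x_j;\beta)\rfloor)_j$. A *slab* is the set of points whose $j$-th index lies in a given run. A *box* is an intersection of $m$ slabs, one for each $j$. Write $\chi_i=\chi(U_i)$ and $w_i=w(U_i)$, and put
$$
W=\chi wP,\qquad \hat W=\frac1N\sum_i\chi_iw_i\delta_{U_i},\qquad
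\theta_i=\min\Big\{1,\ \min_{\text{slabs }\mathcal S\ni U_i}\frac{W(\mathcal S)}{\hat W(\mathcal S)}\Big\}.
$$

We claim that $E\ln(1/\theta_1)\to0$. Fix $j$, let $\mathcal S(u)$ be the slab in that direction containing $u$, and let $\hat W_-$ omit the first observation. That observation contributes $\chi_1w_1/(NW(\mathcal S(U_1)))$ to the ratio $\hat W/W$. This contribution has mean at most $n_N/N$.

For the other observations, put $e_N(u)=E|\hat W_-(\mathcal S(u))/W(\mathcal S(u))-1|\le2$. The Cauchy–Schwarz inequality gives
$$
\int e_N\,dW\le N^{-1}+\sqrt{\|w\|_\infty\, n_N/N}\to0.
$$
Since $W$ is equivalent to $P$, also $Ee_N(U)\to0$. The claim follows from $\ln^+x\le(x-1)^+$.

The measure
$$
\Lambda=(1-\chi)wP+\frac1N\sum_i\theta_i\chi_iw_i\delta_{U_i}
$$
gives each slab no more mass than $wP$ does. By admissibility this is at most the length of its run divided by $J$. Spread the $\Lambda$-mass of each box evenly over its index vectors. The resulting array $\omega'$ has slice sums at most $1/J$. So does its moving average
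$$
\omega''_v=(2n+1)^{-m}\sum_{|v'-v|_\infty\le n}\omega'_{v'},\qquad n=\lceil3\sqrt J\rceil.
$$
Completion, as in Lemma 1, gives $\omega\in\Omega_J$ with $\omega\ge(1-\varepsilon)\omega'+\varepsilon\omega''$.

*Step 2: the density at an observation.* Condition on $U_1=u$, where $u$ satisfies A2 and is a Lebesgue point of $(1-\chi)w$ with respect to $P$. Almost every $u$ qualifies. The runs have length $o(\sqrt J)$, so Lemma 2(b) gives, for each $z_0$,
$$
J^{-m/2}h_{\omega'}(u)\ge(1-o(1))\int_{\sqrt J|x-u|\le z_0}\varphi_\kappa\big(\sqrt J(x-u)\big)\Lambda(dx).
$$
Keep only the atom at $u$ if $u\in\mathcal I$, and only the population part of $\Lambda$ otherwise. Letting $z_0\to\infty$ yields
$$
J^{-m/2}h_\omega(u)\ge(1-o_p(1))(1-\varepsilon)^2w(u)\times
\begin{cases}\varphi_\kappa(0)/N,&u\in\mathcal I,\\[2pt] J^{-d/2}\,r\int_T\varphi_\kappa,&u\notin\mathcal I.\end{cases} \tag{12}
$$

*Step 3: uniform integrability.* Cut each axis into $\lceil\sqrt J\rceil$ intervals in two ways: of equal length, and of equal $F_j(\cdot;\beta)$-probability. Let $A(u)$ and $A'(u)$ be the cells containing $u$ in the two grids.

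The array $\omega'$ places the mass $\Lambda(A'(u))$ on indices within $(1+o(1))\sqrt J$ of $JF_j(u_j;\beta)$ in each coordinate. A binomial variable with $J-1$ trials is within $\sqrt J$ of its mean with probability at least $3/4$. So for large $N$ and all $u$,
$$
h_{\omega''}(u)\ge C^{-1}J^{m/2}\,\Lambda(A'(u))\prod_jf_j(u_j;\beta).
$$

Let $n_j(u)$ count the intervals of the second grid that meet the $j$-th side of $A(u)$. The common refinement of the two grids has at most $2\lceil\sqrt J\rceil$ intervals on each axis. As $U^{(j)}$ is uniform, $En_j(U)\le2$. Put
$$
\xi(u)=\frac{w(u)\,p_N(u)}{(wP)\big(A(u)\cap A'(u)\big)\prod_jn_j(u)}.
$$
A cell $A$ splits into at most $\prod_jn_j$ sets $A\cap A'$. Integrating over each of them gives $E\xi(U)\le\sum_A\sup_Ap_N$. This is bounded, because $\sum_A\sup_{u\in A}\psi(\sqrt J(x-u))\le C$ for every $x$.

At $U_1$ we have $\Lambda(A')\ge\varepsilon\{\theta_1w_1/N+(wP)(A\cap A')\}$. Hence, with all functions evaluated at $U_1$,
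$$
\frac{J^{m/2}M_N}{h_\omega}\le\frac{C}{\varepsilon^2\,w\prod_jf_j}\Big(\frac1{\theta_1}+\xi\prod_jn_j\Big). \tag{13}
$$
The preceding bounds show that $\ln^+$ of the left side is uniformly integrable.

*Step 4: conclusion.* Let $\mathcal I$ be the set of isolated points. By (6), the last factor in (12) is asymptotic to $M_N(u)t(u;\beta)$. By (12) and (13), the negative part of
$$
\ln\frac{h_\omega(U_1)}{(1-\varepsilon)^2\,w_1\,J^{m/2}M_N(U_1)\,t(U_1;\beta)}
$$
tends to zero in mean. Exchangeability and the law of large numbers give
$$
L_N(\beta)\ge H_N+E\ln t(U;\beta)+E\ln w+2\ln(1-\varepsilon)-o_p(1).
$$
Let $\varepsilon\downarrow0$ and optimize over $w$ by Lemma 1. This proves (8). ∎

## Appendix B: Proofs of Theorems 2–5

We begin with Theorem 3, which is used in the others.

### B.1 Proof of Theorem 3

(a) Let $\beta=\beta_o+s\nabla R(\beta_o)$ with $s\downarrow0$. We show that $D(\beta)=o(s)$. Then $R-D$ is positive for small $s$, whereas it is zero at $\beta_o$, and Theorem 1 applies.

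By A1, $s^{-1}\ln f_j$ converges to the directional score and has an integrable envelope. Apply Fatou's lemma to $(f_j-1)/s\ge s^{-1}\ln f_j$, along this direction and its opposite. This shows that the score has mean zero. Scheffé's lemma, applied after adding the envelope, shows that $(f_j-1)/s$ converges in $L^1$.

Put $w_0=\prod_j\min(f_j,1)$. Then $(w_0-1)/s$ converges in $L^1(P)$ by dominated convergence. The marginal deficits of $w_0$, divided by $s$, therefore converge in $L^1$. So does the product density added in the completion of $w_0P$, divided by $s$. If the total deficit is $o(s)$, this last limit is zero.

By hypothesis, Lebesgue measure is absolutely continuous with respect to $P$. The completed law is thus $wP$ for some $w\ge w_0$, and $(w-1)/s$ converges in $L^1(P)$ to a limit with mean zero. The function $s^{-1}\ln w$ converges in probability to the same limit. It is at least $s^{-1}\ln w_0$, which has an integrable envelope. Fatou's lemma gives
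$$
\limsup_{s\downarrow0}D(\beta)/s\le-\liminf_{s\downarrow0}E\,s^{-1}\ln w\le0.
$$

(b) If $P$ is absolutely continuous and $J^m=o(N^2)$, then $R=0$ and Theorem 1 gives consistency.

Otherwise $\dim T^*<m$ with positive probability. Here we use that the restriction of $P$ to $\{d=m\}$ has finite upper Lebesgue density and is therefore absolutely continuous. Since $\sum_j\int g_j=m-E\dim T^*$, some $g_j$ is not almost everywhere zero.

Let $\sigma(x)=\sqrt{x(1-x)}$ and let $\zeta\in C_c^\infty(0,1)$ be nonzero. Take $F_j(x;\beta)=x+\beta\sigma(x)\zeta(x)$, with $\beta$ in a small interval about $\beta_o=0$, and let the other marginals be known. This model satisfies A1, and (4) gives
$$
R'(0)=\int_0^1g_j\,\sigma\,\zeta'.
$$
If this vanished for every $\zeta$, then $g_j\sigma$ would be constant almost everywhere. The constant would be zero, because $g_j\le1$ and $\sigma(0)=0$. So $R'(0)\ne0$ for some $\zeta$, and part (a) applies. ∎

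### B.2 Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, pass to a subsequence along which $N/J^{m/2}\to\lambda<\infty$. If $\lambda=0$, apply Theorem 3(b) to the independence copula. Suppose now that $\lambda>0$. We construct a model in which $\beta$ affects only a sparsely populated strip, while the remaining observations are densely packed.

*The model.* Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$ and $|\zeta'|\le1/2$, extended by zero. For $\eta\in(0,1/2)$ let
$$
F_1(x;\beta)=x-\beta\eta\,\zeta(x/\eta),\qquad|\beta|\le1,\qquad\beta_o=0.
$$
The other marginals are known.

Let $c_o=1$ on the strip $\mathcal I=\{u_1<\eta\}$. Split $(\eta,1)$ into $n$ equal intervals $I_l$. Let $c_o=n^{m-1}$ on the boxes $I_l\times((l-1)/n,l/n)^{m-1}$, and $c_o=0$ elsewhere. This is a bounded copula density, so $J^{m/2}M_N$ is bounded above and away from zero. Put
$$
\tilde t(u;\beta)=\varphi_{\kappa(u;\beta)}(0)/\lambda\quad\text{on }\mathcal I,\qquad \tilde t(u;\beta)=n^{m-1}\quad\text{off }\mathcal I.
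$$

*Lower bound.* The function $w=f_1(u_1;\beta)$ is admissible. Letting $\varepsilon\downarrow0$ in the bound obtained from (12) and (13) gives
$$
L_N(\beta)\ge E\ln\tilde t(U;\beta)+E\ln f_1-o_p(1)=E\ln\tilde t(U;0)+\eta\,\Gamma(\beta)+O(\eta^2)-o_p(1).
$$
The $O(\eta^2)$ term does not depend on $n$, and
$$
\Gamma(\beta)=\int_0^1\Big\{2\ln\big(1-\beta\zeta'(x)\big)-\tfrac12\ln\big(1-\beta\zeta(x)/x\big)\Big\}dx.
$$
We have $\Gamma(0)=0$ and $\Gamma'(0)=\frac12\int\zeta(x)x^{-1}dx>0$. Fix $\beta_1$ with $\Gamma_1=\Gamma(\beta_1)>0$.

*Upper bound.* Use (9) with $a=1$, with $\gamma=1/2$ on $\mathcal I$, and with $\gamma=\gamma_0$ off $\mathcal I$. Uniformly in $\beta$,
$$
L_N(\beta)\le E\ln\tilde t(U;\beta)+\frac1N\sum_iX_i+o_p(1),\qquad X_i=\sup_\beta\ln^+\frac{J^{m/2}q_i(\beta)}{\tilde t(U_i;\beta)}.
$$
Given $U_1=u$, the measure $J^{m/2}M_N(u)\nu_N$ converges in distribution to $\lambda^{-1}(\delta_0+\Xi)$, where $\Xi$ is a Poisson process of intensity $\lambda c_o(u)$. By (6), the convergence holds in the weak topology after weighting by $\psi$. So (10) and (11) give
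$$
\limsup_NEX_1\le E\sup_\beta\ln^+\frac{Q_\gamma\big(\kappa,\lambda^{-1}(\delta_0+\Xi)\big)}{\tilde t}. \tag{14}
$$

On $\mathcal I$ we use $\varphi_\kappa(z)^{1/2}\varphi_\kappa(x-z)^{1/2}\le\varphi_\kappa(0)e^{-|\kappa x|^2/8}$. The ratio in (14) is then at most $1+\int e^{-|\kappa x|^2/8}\,\Xi(dx)$. On this strip $\kappa_1\ge1/(2\sqrt\eta)$, and $\kappa_j\ge2$ for $j\ge2$, whatever $\beta$ is. The strip therefore contributes at most $C\lambda\eta^{3/2}$, with $C$ depending only on $m$.

Off $\mathcal I$, $\kappa$ does not depend on $\beta$. After rescaling, the ratio in (14) has the law of
$$
Q_{\gamma_0}\big(\mathrm{Id},\tau^{-1}(\delta_0+\Xi_\tau)\big),\qquad \tau=\lambda n^{m-1}/\det\kappa,
$$
where $\Xi_\tau$ has intensity $\tau$. This variable has mean at most $C_{\gamma_0}(1+1/\tau)$. As $\tau\to\infty$, it tends in probability to $(1-\gamma_0)^{-m/2}\le e^{m\gamma_0}$. The coordinates of $U$ are uniform for every $n$, so $\ln\det\kappa(U;0)$ is uniformly integrable in $n$. This region therefore contributes at most $m\gamma_0+o(1)$ as $n\to\infty$.

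*Comparison.* Choose $\eta$ small, then $\gamma_0$ small, then $n$ large, so that
$$
L_N(\beta_1)\ge E\ln\tilde t(U;0)+\tfrac78\eta\Gamma_1-o_p(1),\qquad \limsup_NEX_1\le\tfrac14\eta\Gamma_1.
$$
On some neighbourhood of zero, $E\ln\tilde t(U;\beta)\le E\ln\tilde t(U;0)+\frac18\eta\Gamma_1$. By Markov's inequality, $N^{-1}\sum_iX_i<\frac12\eta\Gamma_1$ with probability at least $\frac12-o(1)$. With probability at least $\frac12-o(1)$, therefore, $\hat\beta$ lies outside this neighbourhood. ∎

### B.3 Proof of Theorem 4

Write $\rho_{(j)}=\mu_j/\mu_{oj}$ and $x=-\ln(1-u_j)$. Then $x$ is standard exponential under $P$, and $F_j=1-e^{-x/\rho_{(j)}}$.

(a) Here $d=1$ and every point is resolved. The largest possible $w$ on the diagonal is $\min_jf_j$, so Lemma 1 gives
$$
-D=E\ln\min_jf_j\le\frac1m\sum_jE\ln f_j.
$$
The inequality of arithmetic and geometric means gives
$$
b=\sum_j\ln\kappa_j-\tfrac12\ln\Big(\frac1m\sum_j\kappa_j^2\Big)\le\frac{m-1}m\sum_j\ln\kappa_j.
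$$
Both are equalities when all the $\rho_{(j)}$ coincide.

For a marginal with ratio $\rho$ we have
$$
E\ln f=1-\ln\rho-\frac1\rho,\qquad E\ln(1-F)=-\frac1\rho,\qquad E\ln F=-\sum_{n\ge1}\frac{\rho}{n(n+\rho)}.
$$
Hence $R-D\le m^{-1}\sum_j\Phi(\rho_{(j)})-\Phi(1)$, with equality when the ratios coincide, where
$$
\Phi(\rho)=-m\Big(\ln\rho+\frac1\rho\Big)+\frac{m-1}2\Big(\frac1\rho+\sum_{n\ge1}\frac\rho{n(n+\rho)}\Big).
$$
Differentiation gives $2\rho^2\Phi'(\rho)=m+1-2m\rho+(m-1)S(\rho)$.

Since $S(\rho)=\int_0^\infty xe^{-x}(e^{x/\rho}-1)^{-1}dx$, we have
$$
S'(\rho)=\int_0^\infty e^{-x}\Big(\frac{x/(2\rho)}{\sinh(x/(2\rho))}\Big)^2dx<1.
$$
So $2\rho^2\Phi'$ is strictly decreasing. It is positive near zero and equals $(m-1)(\pi^2/6-2)<0$ at $\rho=1$. Thus $\rho_m\in(0,1)$ is the unique maximizer of $\Phi$, and $\rho_m\mu_o$ is the unique maximizer of $R-D$. Theorem 1 completes the proof.

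(b), (c) At the true parameter,
$$
\frac{\partial\ln\kappa_j}{\partial\ln\mu_j}=\ell(x):=\frac x2-1+\frac x{2(e^x-1)}. \tag{15}
$$
For $s\ge1$,
$$
\int_0^\infty\ell(x)e^{-sx}dx=\frac1{2s^2}-\frac1s+\frac12\sum_{n\ge1}\frac1{(s+n)^2}<\frac1{2s^2}-\frac1{2s}\le0.
$$
In (c), $g_j=1$, which is the case $s=1$.

In (b), the absolutely continuous part has positive density. The singular part lies on the diagonal, where $\Pi_{jj}=1/2$, and has density $\alpha e^{-(2-\alpha)x}$ in $x$. So $\partial R/\partial\ln\mu_j$ is $\alpha/2$ times the integral with $s=2-\alpha$.

In both cases the gradient is nonzero, and Theorem 3(a) applies. ∎

### B.4 Proof of Theorem 5

For fixed $N$, the function $L_N$ is jointly continuous in the parameter and the sample. For compact $B'$, the event $\{\max_{B'}L_N<\max_BL_N\}$ is therefore an open set of samples. By the portmanteau theorem, its probability is lower semicontinuous under weak convergence of the copula.

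(a) By (15), $\ell(0+)=-1/2$. Choose disjoint intervals $I_k$ decreasing to zero on which $\ell(-\ln(1-u))<0$. Starting from $c_0=1$, we construct smooth copula densities $c_k\ge1/2$. Step $k$ changes the density only on $I_k^m$.

Take a nonzero $\zeta_k\in C_c^\infty(I_k)$ with $\zeta_k\ge0$ and integral $\eta_k$. Scale it down so that $\eta_k^{1-m}\prod_j\zeta_k(u_j)\le1/2$. Subtract this product from $c_{k-1}$, and put mass $\zeta_k(u)\,du$ on the diagonal.

The result is a copula satisfying the assumptions of Theorem 3, with $g_j=(1-1/m)\zeta_k$. By (4), $\nabla R(\mu_o)\ne0$, so $\mu_o$ does not maximize $R-D$. Theorem 1 then gives $s_k>0$ and $N_k>N_{k-1}$ such that $\epsilon_{N_k}<s_k$ and the event
$$
\mathcal E_k=\Big\{\max_{\mu\in B,\ |\mu-\mu_o|\le s_k}L_{N_k}(\mu)<\max_BL_{N_k}\Big\}
$$
has probability greater than $1-1/k$.

Write $\zeta_k$ as a finite sum of nonzero smooth functions $\zeta_{kl}\ge0$ with short supports. Replace the diagonal mass by the smooth density
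$$
\sum_l\Big(\int\zeta_{kl}\Big)^{1-m}\prod_j\zeta_{kl}(u_j).
$$
It has the same marginals as the diagonal mass, and converges weakly to it as the supports shrink. For short enough supports, $\mathcal E_k$ still has probability greater than $1-1/k$. This defines $c_k$.

At each step choose the mass small enough that $\sum_{l>k}\eta_l\le1/(kN_k)$ holds for every $k$. The changes are locally finite in the open cube, so $c_o=\lim c_k$ is a smooth copula density with $c_o\ge1/2$. Its total variation distance from $c_k$ is at most $1/(kN_k)$. Under $c_o$, the event $\mathcal E_k$ therefore has probability greater than $1-2/k$. On that event $|\hat\mu-\mu_o|>\epsilon_{N_k}$.

(b) Let $B_s=\{\mu\in B:|\mu-\rho_m\mu_o|\ge s\}$. Under the upper Fréchet bound, Theorem 1 and Section B.3 give $\Pr(\max_{B_s}L_N<\max_BL_N)\to1$ for each small $s>0$. The same then holds along some sequence $s_N\to0$. By lower semicontinuity, for each $N$ the family has a member under which this probability is smaller by at most $1/N$. ∎

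## References

Dou, X., S. Kuriki and G. D. Lin (2013). Dependence structures and asymptotic properties of Baker's distributions with fixed marginals. *Journal of Statistical Planning and Inference* 143, 1343–1354.

Dou, X., S. Kuriki, G. D. Lin and D. Richards (2016). EM algorithms for estimating the Bernstein copula. *Computational Statistics & Data Analysis* 93, 228–245.

Geman, S. and C.-R. Hwang (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Annals of Statistics* 10, 401–414.

Ghosal, S. and A. van der Vaart (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics* 35, 697–723.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 67, 399–432.

Kruijer, W. and A. van der Vaart (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *Journal of Statistical Planning and Inference* 138, 1981–1992.

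Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* 11, 86–94.

Marshall, A. W. and I. Olkin (1967). A multivariate exponential distribution. *Journal of the American Statistical Association* 62, 30–44.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Medovikov, I., V. Panchenko and A. Prokhorov (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20, 535–562.

Schärer, K. and W. Trutschnig (2026). Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.

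Segers, J., M. Sibuya and H. Tsukahara (2017). The empirical beta copula. *Journal of Multivariate Analysis* 155, 35–51.
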